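\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Ot}{\tilde O}
\DeclareMathOperator{\Ent}{Ent}
\newcommand{\defn}[1]{\textbf{\emph{#1}}}

\title{Thin Matrix Products at and beyond the Square Root\\ via Non-Rigidity and Induced Matchings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X$ be an $N\times D$ matrix and $Y$ a $D\times N$ matrix with polynomially bounded integer entries. Alman and Vassilevska Williams proved that if $D\le N^{\eps}$ with $\eps<0.1204$, then for every $q>0$ there is a $\gamma>0$ such that $O(N^2/D^\gamma)$ preprocessing time suffices to compute any entry of $XY$ in $O(D^q)$ time. The exponent $0.1204$ has since been raised to $0.172$, and to $0.5012$ for queries that are only slightly faster than an inner product.

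We prove their theorem, for every $q>0$, in the whole range $D\le\sqrt N$. In this range, any $N^2/D^\kappa$ entries of $XY$ can therefore be computed in $O(N^2/D^\gamma)$ time, for every $\kappa>0$ and some $\gamma>0$. By the recent proof that the dual exponent of matrix multiplication is $1/2$, arithmetic circuits cannot achieve this for any larger power of $N$.

With query time $O(D^{1-\gamma})$ for a small constant $\gamma>0$, a second construction reaches $D\le N^{0.569}$. For $D\le\sqrt N$ it has preprocessing time $O(N^{1.999})$ and query time $O(N^{0.499})$, where the previous exponents were $1.9997334$ and $0.4997334$. For $D=N^\eps$ with $\eps<0.7202$, it is polynomially faster than the best known bound for computing $XY$ in preprocessing, and than an inner product in queries. All of our algorithms are deterministic.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many algorithms set up a matrix product and then look at only a small part of it. For a long time they had two options: compute the whole product by fast matrix multiplication, or compute each entry they need as an inner product. This choice governed the running times of problems such as the following.

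\begin{itemize}
\item \textbf{Wanted entries of a matrix product}: Given an $N\times D$ matrix $X$, a $D\times N$ matrix $Y$, and a set $W$ of positions, compute $(XY)[I,J]$ for all $(I,J)\in W$. In the data structure version, the positions arrive one by one after a preprocessing phase.

\item \textbf{Online Set Disjointness}: Store $N$ subsets of a universe of size $D$, so as to report quickly whether two of them meet, or in how many elements. Its offline form is Lopsided All-Edges Sparse Triangle, which asks about the triangles of a tripartite graph with parts of sizes $N$, $D$, and $N$.

\item \textbf{Hinted Online Matrix--Vector}: Preprocess a Boolean $n\times n^\tau$ matrix and a Boolean $n^\tau\times n$ matrix, and then output one requested column of their product. Van den Brand, Nanongkai, and Saranurak~\cite{BNS19} conjectured that the two options above cannot be beaten simultaneously.
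\end{itemize}

Alman and Vassilevska Williams~\cite{AV26} presented a third option and used it to refute the $3$SUM and APSP hypotheses. Their main theorem~\cite[Theorems~1 and~3]{AV26} says that for every $\eps<0.1204$ and $q>0$ there is a $\gamma>0$ such that, when $D\le N^\eps$, preprocessing in $O(N^2/D^\gamma)$ time allows queries in $O(D^q)$ time. Because $q$ is arbitrary, \emph{every} polynomially sparse set of entries is polynomially cheaper than writing down the product. They asked how far the range of $D$ can be extended.

Majdoddin~\cite{Maj26} extended the theorem to $\eps<0.172$, which is the largest range for arbitrary $q$ that we know of in the literature. Alman, Nogler, and Vassilevska Williams~\cite{ANV26} reached $D\le N^{0.5012}$ under a weaker requirement. They call a data structure \emph{nontrivial} if its preprocessing time is polynomially less than $N^2$ and its query time is polynomially less than $D$. At $D=\sqrt N$, their queries take $O(N^{0.4997334})$ time. In this paper we extend the range under both requirements.

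\subsection{Our results}

Throughout, $X\in\Z^{N\times D}$ and $Y\in\Z^{D\times N}$ have entries of absolute value $N^{O(1)}$, and all algorithms are deterministic and run on a word RAM with $O(\log N)$-bit words. Our first result is the theorem of~\cite{AV26} with $1/2$ in place of $0.1204$, the endpoint included.

\begin{theorem}[see Theorem~\ref{thm:fast}]\label{thm:intro1}
For every $q>0$ there is a $\gamma>0$ such that, whenever $D\le\sqrt N$, we can preprocess $X$ and $Y$ in $O(N^2/D^\gamma)$ time and then compute any entry of $XY$ in $O(D^q)$ time. Consequently, for every $\kappa>0$ there is a $\gamma>0$ such that, whenever $D\le\sqrt N$, any set of at most $N^2/D^\kappa$ entries of $XY$ can be computed in $O(N^2/D^\gamma)$ time.
\end{theorem}

For algebraic algorithms this range is the final one. Let $\omega(a,b,c)$ be the exponent of multiplying an $n^a\times n^b$ matrix by an $n^b\times n^c$ matrix, and let the dual exponent $\alpha$ be the largest number with $\omega(1,\alpha,1)=2$. Arithmetic circuits cannot satisfy Theorem~\ref{thm:intro1} for $D=N^\eps$ with $\eps>\alpha$ (Remark~\ref{rem:opt}). Following OpenAI's determination of $\omega$~\cite{Ope26a,Ope26b}, it has been shown that $\alpha\ge1/2$~\cite{Uzn26,AvdBZ26} and that $\alpha\le1/2$~\cite[Corollary~2]{Vas26}; see also the account in~\cite{Lee26}. Our algorithms do not use the second inequality.

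Nontrivial data structures are not subject to this limit, and our second result takes them well past it. Let
\[
\eps^*:=\frac1{2\log_2\frac{1+\sqrt5}2}=0.7202\ldots.
\]

\begin{theorem}[see Theorem~\ref{thm:param}]\label{thm:intro2}
There are data structures for the entries of $XY$ with the following bounds.
\begin{enumerate}[label=\textup{(\alph*)}]
\item For $D\le N^{0.569}$: preprocessing time $O(N^2/D^\gamma)$ and query time $O(D^{1-\gamma})$, for an absolute constant $\gamma>0$. In particular, any $N^2/D$ entries take $O(N^2/D^\gamma)$ time.
\item For $D\le\sqrt N$: preprocessing time $O(N^{1.999})$ and query time $O(N^{0.499})$. In particular, any $N^{3/2}$ entries take $O(N^{1.999})$ time.
\item For $D\le N^\eps$, where $1/2<\eps<\eps^*$: preprocessing time $O(N^{1+\eps+1/(4\eps)-\gamma})$ and query time $O(N^{\eps-\gamma})$, for some $\gamma>0$ depending on $\eps$.
\end{enumerate}
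\end{theorem}

For comparison with~(c), the best known exponent for computing all of $XY$ is $1+\eps+1/(4\eps)$. Table~\ref{tab:compare} lists the subquadratic bounds next to the earlier ones. Note that in its smaller range, the data structure of~\cite{ANV26} keeps the query time below $\sqrt N$, whereas part~(a) keeps it only below $D$.

\begin{table}[t]
\centering
\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{llll}
 & range of $D$ & preprocessing & query\\\hline
\cite{AV26} & $N^\eps$, $\eps<0.1204$ & $N^2/D^\gamma$ & $D^q$, any $q>0$\\
\cite{Maj26} & $N^\eps$, $\eps<0.172$ & $N^2/D^\gamma$ & $D^q$, any $q>0$\\
Theorem~\ref{thm:intro1} & $\sqrt N$ & $N^2/D^\gamma$ & $D^q$, any $q>0$\\\hline
\cite{ANV26} & $N^{0.5012}$ & $N^{2-\gamma}$ & $N^{1/2-\gamma}$\\
Theorem~\ref{thm:intro2}(a) & $N^{0.569}$ & $N^2/D^\gamma$ & $D^{1-\gamma}$\\\hline
\cite{ANV26} & $\sqrt N$ & $N^{1.9997334}$ & $N^{0.4997334}$\\
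Theorem~\ref{thm:intro2}(b) & $\sqrt N$ & $N^{1.999}$ & $N^{0.499}$
\end{tabular}
\caption{Data structures for the entries of an $N\times D\times N$ product. In each row, $\gamma$ is a positive constant that may depend on $\eps$ and $q$.}\label{tab:compare}
\end{table}

\paragraph{Consequences.}
Theorem~\ref{thm:intro1} gives Set Disjointness over a universe of size $\sqrt N$ with truly subquadratic preprocessing and $O(N^q)$ query time, for any $q>0$. Theorem~\ref{thm:intro2} refutes two of the hinted conjectures of~\cite{BNS19} for all $\tau\le0.569$. We do not improve the best known exponents for $3$SUM or APSP. The constants $\gamma$ above are very small, and we have not tried to optimize them.

\subsection{Techniques and earlier work}

We keep two ideas from the earlier data structures. From~\cite{AV26} we take the division of a recursive identity into terms that a query evaluates itself and terms that are stored, together with the rule for grouping the stored terms (Lemma~\ref{lem:split}). From~\cite{ANV26} we take the use of rectangular matrix multiplication to compute the stored terms, and the observation that the known bound on $\omega(1,k,1)-2$ grows only quadratically past $k=1/2$. In their lifting, the part of the inner dimension that goes to the rectangular products is paid for in full by each query. This is the cost that Theorem~\ref{thm:intro1} has to avoid.

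For Theorem~\ref{thm:intro1} we use no special identity. We start from an arbitrary near-optimal algorithm and use the fact that Kronecker powers of its decoding matrix are not rigid, that is, each is a sparse matrix plus a matrix of low rank. Such results go back to Alman and Williams~\cite{AW17} for the Walsh--Hadamard matrix, and to Alman~\cite{Alm21} and Kivva~\cite{Kiv21} for general Kronecker products. We need a version whose saving does not deteriorate with the size of the factors. It comes from routing all the factors through one work register, an idea that appears in~\cite[Lemma~3.1]{MinMax26} and is credited there to OpenAI. We include a proof over $\Q$.

For Theorem~\ref{thm:intro2} we give an identity for products of inner dimension two. Brockett and Dobkin~\cite{BD76} showed that such products need only about one multiplication per entry. We need in addition that each entry is one product plus a stored value. Our identity combines a standard border rank expression~\cite{Str87} with the code-based construction of induced matchings by Alon, Moitra, and Sudakov~\cite{AMS12}, and it can be seen as a bilinear substitute for Winograd's inner product trick~\cite{Win68}.

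\paragraph{Organization.}
Section~\ref{sec:fast} collects our tools and proves Theorem~\ref{thm:intro1}. Section~\ref{sec:beyond} proves Theorem~\ref{thm:intro2}, using only Section~\ref{sec:tools} from what precedes it. Section~\ref{sec:cons} derives the consequences, and Section~\ref{sec:concl} lists open questions.

\section{Very fast queries up to the square root}\label{sec:fast}

We prove a statement slightly stronger than Theorem~\ref{thm:intro1}: once $q$ is fixed, the inner dimension may exceed $\sqrt N$ by a small power.

\begin{theorem}\label{thm:fast}
For every $q>0$ there are $\xi,\gamma>0$ such that, whenever $D\le N^{1/2+\xi}$, we can preprocess $X$ and $Y$ in $O(N^{2-\gamma})$ time and then compute any entry of $XY$ in $O(N^q)$ time.
\end{theorem}

\paragraph{Technique overview.}
A bilinear algorithm multiplies linear forms in $X$ by linear forms in $Y$ and applies a decoding matrix to the resulting products. If the decoder is sparse plus low rank, then a query can evaluate the sparse part itself, and only the few outputs of the low-rank part have to be stored. This saves space. It does not yet save time, since each stored number may depend on all of the products.

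To save time, we cut $XY$ into tiles and run the same algorithm on each. We arrange that every stored number is obtained cheaply from \emph{short} sums of products. One such sum, taken over all the tiles at once, is a matrix product so thin that it costs about one operation per tile. The tiling has a price: if it uses up a fraction $\Theta(\theta)$ of $\log N$, then a tile has inner exponent $1/2+\Theta(\theta)$, which is more than $\alpha$. However, this loses only $O(\theta^2)$ in the exponent, while the low rank gains $\Omega(\delta\theta)$, where $\delta$ measures the drop in rank. We win for small $\theta$, provided that $\delta$ does not depend on $\theta$.

\subsection{Tools}\label{sec:tools}

Logarithms are to base two, and $\Ot$ hides powers of $\log N$. We count arithmetic operations on integers, including exact divisions by numbers that do not depend on the input. If the input entries have absolute value at most $Z\ge1$, then every number we compute has absolute value at most $Z^2N^{O(1)}$, and the number of operations does not depend on $Z$.

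\begin{fact}[\cite{Uzn26}; {\cite[Theorem~1.2]{AvdBZ26}}]\label{fact:mm}
Over $\Q$, we have $\omega(1,k,1)=2$ for $0\le k\le1/2$, and
\begin{equation}\label{eq:mm}
\omega(1,k,1)\le1+k+\frac1{4k}=2+\frac{(k-1/2)^2}{k}\qquad\text{for }k\ge1/2.
\end{equation}
\end{fact}

As usual, these exponents bound both the number of products of a bilinear algorithm and the total number of operations. The algorithms recurse on a fixed rational identity, so on integer inputs we may clear its denominators and divide once at the end. We will also need the bound for many shapes at once.

\begin{lemma}\label{lem:mm}
Fix $\eta>0$. For all $1\le a,d\le N^3$, an $a\times d$ matrix and a $d\times a$ matrix can be multiplied in $O\big(N^\eta\max_{0\le s\le1}a^{1+s}d^{1-s^2}\big)$ operations.
\end{lemma}

\begin{proof}
The bound of Fact~\ref{fact:mm} equals $\max_{0\le s\le1}\{1+s+(1-s^2)k\}$, the maximum being at $s=\min\{1,1/(2k)\}$. By homogeneity, $\omega(x,y,x)\le\max_s\{(1+s)x+(1-s^2)y\}$ for all $x,y>0$. Pad $a$ and $d$ to $\lceil N^x\rceil$ and $\lceil N^y\rceil$, where $x$ and $y$ are the least positive multiples of $\eta/4$ that suffice. This increases the maximum in the lemma by a factor $O(N^{3\eta/4})$. Only finitely many pairs $(x,y)$ occur, and for each we use an algorithm with exponent at most $\omega(x,y,x)+\eta/4$.
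\end{proof}

We call the $m$ factors of a Kronecker (tensor) product its \defn{levels}. A Kronecker product of $m$ matrices of constant size can be applied to a vector one level at a time, at a cost of $O(m)$ operations per entry of the largest array that appears; this is Yates' algorithm~\cite{Yat37}. The next identity is an abstract form of the rule by which~\cite[Section~4.2]{AV26} groups terms into boxes.

\begin{lemma}\label{lem:split}
For $\ell=1,\dots,m$, let $L_\ell$ and $G_\ell$ be two matrices of the same size, or two bilinear forms in the same variables. For every $1\le b\le m$,
\[
\bigotimes_{\ell=1}^m(L_\ell+G_\ell)=\sum_{\substack{T\subseteq[m]\\|T|\le b}}\ \bigotimes_{\ell=1}^mF_{T,\ell},\qquad\text{where}\quad
F_{T,\ell}:=\begin{cases}
G_\ell&\text{if }\ell\in T,\\
L_\ell+G_\ell&\text{if }|T|=b\text{ and }\ell>\max T,\\
L_\ell&\text{otherwise.}
\end{cases}
\]
\end{lemma}

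\begin{proof}
Expand the left-hand side into $2^m$ terms. Those with fewer than $b$ factors $G_\ell$ are the terms with $|T|<b$. Group the others by the set $T$ of the first $b$ levels at which they have $G_\ell$. Within a group, the levels above $\max T$ are unconstrained, and so they sum to $L_\ell+G_\ell$.
\end{proof}

Finally, it is enough to treat the largest inner dimension in a range.

\begin{lemma}\label{lem:tile}
Suppose that for $D\le N^\eps$ we can preprocess in $O(N^{2-\gamma})$ operations and answer queries in $O(N^q)$ operations. Then for $D\le N^\eps$ we can also preprocess in $O(N^2/D^{\gamma/\eps})$ operations and answer queries in $O(D^{q/\eps})$ operations.
\end{lemma}

\begin{proof}
Let $M:=\lceil D^{1/\eps}\rceil\le N$. Cover $XY$ by at most $4N^2/M^2$ submatrices of size $M\times M$, and build the given data structure for each of them, which is possible since $D\le M^\eps$.
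\end{proof}

\subsection{Making the decoder sparse}\label{sec:rigid}

Let $Q=2^t$, and let $H$ be the $Q\times Q$ Walsh--Hadamard matrix, $H[u,v]=(-1)^{u\cdot v}$ for $u,v\in\F_2^t$. Ranks are over $\Q$.

\begin{fact}[Alman and Williams~\cite{AW17}]\label{fact:aw}
For every $\beta'>0$ there is a $\delta'>0$ such that, for all large $t$, we can write $H=H_0+H_1$ over $\Q$, where $H_0$ has at most $Q^{\beta'}$ nonzero entries in each row and $H_1$ has rank at most $Q^{1-\delta'}$.
\end{fact}

(The bound per row follows from a bound of $Q^{1+\beta'/2}$ on the total number of nonzero entries, by moving the at most $Q^{1-\beta'/2}$ rows that violate it into $H_1$.)

\begin{lemma}[after {\cite[Lemma~3.1]{MinMax26}}]\label{lem:rigid}
For every $\beta>0$ there are an integer $K$ and a $\delta\in(0,1)$ such that the following holds for all large $t$. If $M$ is any rational $Q\times Q$ matrix and $R:=Q^K$, then $M^{\otimes K}$ is the sum of a rational matrix with at most $R^\beta$ nonzero entries in each row and a rational matrix of rank at most $R^{1-\delta}$.
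\end{lemma}

\begin{proof}
Let $K:=\lceil2/\beta\rceil$, and apply Fact~\ref{fact:aw} with $\beta':=\beta/8$. An index of an $R\times R$ matrix consists of $K$ \defn{registers} $u_1,\dots,u_K\in\F_2^t$. Write $M^{(i)}$ for the matrix that applies $M$ to register $i$ and the identity to the others, so that $M^{\otimes K}=M^{(1)}\cdots M^{(K)}$.

Cut an $R\times R$ matrix into $Q\times Q$ blocks according to $(u_2,\dots,u_K)$. Its \defn{width} is the largest number of nonzero blocks in a row of blocks. The width of a product is at most the product of the widths, and a matrix of width $w$ has at most $Qw$ nonzero entries in each row. The matrix $M^{(1)}$, every diagonal matrix, and the permutation $u_1\leftarrow u_1+u_i$ for $i\ge2$ are block diagonal, so they have width at most $1$.

For $i\ge2$, the permutation $u_i\leftarrow u_i+u_1$ equals $Q^{-1}H^{(i)}\Delta H^{(i)}$, where $\Delta$ is diagonal with entries $(-1)^{u_1\cdot u_i}$. Indeed, $Q^{-1}\sum_z(-1)^{(u_i+u_1+v_i)\cdot z}$ is $1$ if $v_i=u_i+u_1$ and $0$ otherwise. The three additions
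\[
u_1\leftarrow u_1+u_i,\qquad u_i\leftarrow u_i+u_1,\qquad u_1\leftarrow u_1+u_i
\]
exchange registers $1$ and $i$, and $M^{(i)}$ is $M^{(1)}$ with this exchange on either side. Hence $M^{\otimes K}$ is a product of matrices of width at most $1$ and fewer than $4K$ matrices $H^{(i)}$ with $i\ge2$.

Replace these factors $H^{(i)}$ by $H_0^{(i)}$, one at a time. Each replacement changes the product by a matrix of rank at most $\operatorname{rank}H_1^{(i)}\le RQ^{-\delta'}$. The total change has rank at most $4KRQ^{-\delta'}$, which is at most $R^{1-\delta}$ for $\delta:=\min\{\delta',1\}/(2K)$ and large $t$. Since $H_0^{(i)}$ has width at most $Q^{\beta'}$, the final product has at most $Q^{1+4K\beta'}=R^{1/K+\beta/2}\le R^\beta$ nonzero entries in each row.
\end{proof}

A \defn{bilinear algorithm} with $R$ products for the shape $n\times d\times n$ consists of two $R\times nd$ matrices $A,A'$ and an $n^2\times R$ matrix $C$, the \defn{decoder}, such that the product of matrices $x$ and $y$ of this shape is $C(Ax\circ A'y)$. Here matrices are written as vectors, and $\circ$ is the entrywise product. The $m$-th Kronecker powers of $A,A',C$ form a bilinear algorithm for the shape $n^m\times d^m\times n^m$.

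\begin{lemma}\label{lem:base}
For every $\beta>0$ there is a $\delta\in(0,1)$ such that, for every $0<\theta\le1/24$, there are arbitrarily large $n$ with the following property. There is a rational bilinear algorithm $(A,A',C)$ with $R$ products for a shape $n\times d\times n$, where
\[
n^{1/2+3\theta}\le d\le n,\qquad n^2\le R\le n^{2+19\theta^2},\qquad C=S+UV,
\]
the matrix $S$ has at most $R^\beta$ nonzero entries in each row, and $U$ and $V$ are rational matrices of sizes $n^2\times r$ and $r\times R$ with $r\le R^{1-\delta}$.
\end{lemma}

\begin{proof}
Take $K$ and $\delta$ from Lemma~\ref{lem:rigid}. By~\eqref{eq:mm}, $\omega(1,\frac12+3\theta,1)<2+18\theta^2$. For all large $n_0$ there is thus a bilinear algorithm with at most $n_0^{2+18\theta^2}$ products for the shape $n_0\times\lceil n_0^{1/2+3\theta}\rceil\times n_0$. Add zero products until their number is a power of two $Q\le n_0^{2+19\theta^2}$. We have $Q\ge n_0^2$, since the outputs are linearly independent, so adding zero rows turns the decoder into a $Q\times Q$ matrix $M$. Now take the $K$-th Kronecker power of the algorithm, with $n=n_0^K$ and $R=Q^K$. Its decoder consists of rows of $M^{\otimes K}$, and Lemma~\ref{lem:rigid} gives the decomposition.
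\end{proof}

\subsection{Proof of Theorem~\ref{thm:fast}}

\emph{Setting up.} Let $\beta:=q/8$, and let $\delta$ be as in Lemma~\ref{lem:base}. Fix $\theta\le\min\{\beta,\delta/24\}$ such that $1/\theta$ is a positive integer. Then fix an algorithm from Lemma~\ref{lem:base} with $n^{\delta\theta/2}\ge2$. All of these objects are constants that depend only on $q$. For a multiple $m$ of $1/\theta$, put
\[
b:=\theta m\qquad\text{and}\qquad N_1:=R^{2b},\qquad\text{so that}\qquad n^{4\theta m}\le N_1\le n^{5\theta m}.
\]
Take the least positive such $m$ with $n^mN_1\ge N$, and pad so that $N=n^mN_1$. This changes $N$ by a constant factor. With $\xi:=\theta/3$, we have $(1+5\theta)(\frac12+\xi)\le\frac12+3\theta$. Hence $N^{1/2+\xi}\le d^m$, and we may pad so that $D=d^m$.

Cut $X$ into $N_1$ blocks $X_I$ of $n^m$ rows, and $Y$ into $N_1$ blocks $Y_J$ of $n^m$ columns. Let
\[
\Phi_I:=A^{\otimes m}X_I,\qquad\Psi_J:=A'^{\otimes m}Y_J,\qquad P_{IJ}:=\Phi_I\circ\Psi_J,
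\]
so that the tile $X_IY_J$ equals $C^{\otimes m}P_{IJ}$. We never write down the vectors $P_{IJ}$. Lemma~\ref{lem:split}, with $L_\ell=S$ and $G_\ell=UV$, gives $C^{\otimes m}=\sum_{|T|\le b}C_T$, where $C_T:=\bigotimes_\ell F_{T,\ell}$. For $|T|=b$ we factor
\[
C_T=U_T\,E_T\,V_T.
\]
Here $V_T$ applies $V$, and $U_T$ applies $U$, at the levels in $T$. The matrix $E_T$ applies $F_{T,\ell}\in\{S,C\}$ at each level $\ell\notin T$. Each of the three is the identity at its remaining levels.

\emph{Preprocessing.} We perform three steps.
\begin{enumerate}[label=(\arabic*),nosep]
\item Compute and store all the vectors $\Phi_I$ and $\Psi_J$.
\item Compute $V_TP_{IJ}$ for all $I,J$ and all $T$ with $|T|=b$.
\item Apply $E_T$ to each of these vectors, and store the results.
\end{enumerate}
\smallskip
By Yates' algorithm, and since $nd\le R$, step~(1) takes $\Ot(N_1R^m)$ operations, where
\[
N_1R^m\le N^2n^{(19\theta^2-4\theta)m}\le N^2n^{-3\theta m}.
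\]

In step~(2), a coordinate of $V_TP_{IJ}$ is indexed by $\sigma\in[r]^T$ and $\rho'\in[R]^{[m]\setminus T}$, and it equals
\[
\sum_{\rho\in[R]^T}\big(V^{\otimes b}[\sigma,\rho]\,\Phi_I[\rho,\rho']\big)\cdot\Psi_J[\rho,\rho'].
\]
Fix $T$, $\sigma$, and $\rho'$. The first factor of a summand then depends only on $(I,\rho)$, and the second only on $(\rho,J)$. So the values for all $I,J$ form one matrix product of shape $N_1\times R^b\times N_1$. Since $R^b=\sqrt{N_1}$, Fact~\ref{fact:mm} computes it in $O(N_1^{2+\theta})$ operations. There are at most $2^mr^bR^{m-b}\le2^mR^mn^{-2\delta\theta m}$ such products. Up to logarithmic factors, the cost of step~(2) is therefore at most
\[
2^mR^mn^{-2\delta\theta m}N_1^{2+\theta}\le2^mN^2n^{(24\theta^2-2\delta\theta)m}\le2^mN^2n^{-\delta\theta m}\le N^2n^{-\delta\theta m/2}.
\]

The matrices $S$ and $C$ have no more rows than columns. Thus Yates' algorithm performs step~(3) with $O(m)$ operations per number produced by step~(2). Since $n^m\ge N^{1/(1+5\theta)}\ge N^{2/3}$, the whole preprocessing takes $O(N^{2-\gamma})$ operations, with $\gamma:=\delta\theta/4$.

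\emph{Query.} The requested entry is one coordinate of $\sum_TC_TP_{IJ}$, and we evaluate the at most $2^m$ summands separately. If $|T|=b$, the summand is a combination of $r^b\le R^{\theta m}$ coordinates of the stored vector $E_TV_TP_{IJ}$. If $|T|<b$, the relevant row of $C_T$ has at most $R^{|T|}R^{\beta m}\le R^{(\theta+\beta)m}$ nonzero entries. We list them level by level, and for each we obtain the coordinate of $P_{IJ}$ by multiplying two stored numbers. Since $\theta\le\beta$, $2^m\le n^{\beta m}\le N^\beta$, and $R^m\le N^3$, a query takes $\Ot(2^mR^{2\beta m})\le\Ot(N^{7\beta})\le O(N^q)$ operations.

\emph{Word size.} Let $c$ be a common denominator of the entries of $A,A',S,U,V$. Multiply $A,A',U,V$ by $c$, and $S$ and $C$ by $c^2$. All the numbers become integers, and a query obtains $c^{4m}$ times its answer. Every number is a linear or bilinear form in the input whose coefficients have total absolute value $2^{O(m)}=N^{O(1)}$. \qed

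\begin{proof}[Proof of Theorem~\ref{thm:intro1}]
Apply Theorem~\ref{thm:fast} with $q/2$ in place of $q$, and then Lemma~\ref{lem:tile} with $\eps=1/2$. For a set of at most $N^2/D^\kappa$ positions, take $q:=\kappa/2$ and query each position, which adds $O(N^2/D^{\kappa/2})$ time.
\end{proof}

\begin{remark}[optimality of the range]\label{rem:opt}
For fixed dimensions and a fixed set $W$, our algorithm is an arithmetic circuit over $\Q$. Suppose that for $D=\lfloor N^\eps\rfloor$ and every $\kappa>0$, any $N^2/D^\kappa$ entries of $XY$ have such a circuit of size $O(N^2)$. Covering all positions by $O(D^\kappa)$ sets gives $\omega(1,\eps,1)\le2+\eps\kappa$ for every $\kappa>0$. Hence $\eps\le\alpha$, and $\alpha\le1/2$ by~\cite[Corollary~2]{Vas26}.
\end{remark}

\section{Beyond the square root}\label{sec:beyond}

We now prove Theorem~\ref{thm:intro2}. Section~\ref{sec:identity} gives the identity, and Section~\ref{sec:code} chooses the code on which it depends. Section~\ref{sec:ds} builds the data structure for general parameters, and Section~\ref{sec:numbers} sets them.

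\paragraph{Technique overview.}
We write each entry of an $n\times2\times n$ product as one product plus a correction. All the corrections are combinations of entries of a collection of outer products, which we call small blocks, and these have polynomially fewer than $n^2$ entries in total. We apply the identity at $m$ levels. A query evaluates the terms with few corrections, and this takes fewer than the $2^m$ products of the definition. The terms with many corrections are stored.

When $D>\sqrt N$, the cost of the stored terms depends on their arrangement as well as their number. By Lemma~\ref{lem:mm}, an outer product of side $a$, combined with the rest of the matrices, contributes a factor $a^{1+s}$ to the cost, where typically $s<1$. Treating its entries as separate products, as the lifting of~\cite{ANV26} would, costs a factor $a^2$. We therefore keep the outer products intact, and we measure an identity by the sum of $a^{1+s}$ over its small blocks.

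\subsection{An identity for inner dimension two}\label{sec:identity}

Let $n=2^h$, and index rows and columns by $\F_2^h$. Multiply the $n\times2$ matrix with rows $(x_i,u_i)$ by the $2\times n$ matrix with columns $(v_j,y_j)$. The entries of the product are
\[
B_{ij}:=x_iv_j+u_iy_j.
\]
We call the $x_i,u_i$ \defn{row variables} and the $v_j,y_j$ \defn{column variables}.

Let $\cC\subseteq\F_2^h$ be a linear code of dimension $k$, and write $|e|$ for the Hamming weight of $e$. For $e\in\cC$, let $(i^e,j^e)$ be the pair obtained from $(i,j)$ by exchanging the bits of $i$ and $j$ on the support of $e$. (Thus each of $i^e$ and $j^e$ depends on both $i$ and $j$.) This is an action of the group $\cC$ on pairs, and its orbits play the role of the matchings in~\cite{AMS12}. The linear forms
\[
\bar x_{ij}:=\sum_{e\in\cC}x_{i^e}\qquad\text{and}\qquad\bar y_{ij}:=\sum_{e\in\cC}y_{j^e}
\]
depend only on the orbit of $(i,j)$. With an indeterminate $\lambda$, define
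\begin{align*}
L_{ij}&:=(\bar x_{ij}+\lambda u_i)(\bar y_{ij}+\lambda v_j),\\
G_{ij}&:=-\bar x_{ij}\,\bar y_{ij}-\lambda(\bar x_{ij}-x_i)\,v_j-\lambda u_i\,(\bar y_{ij}-y_j).
\end{align*}
So $L_{ij}$ is one product and $G_{ij}$ is a sum of three. Expanding gives our identity:
\begin{equation}\label{eq:identity}
L_{ij}+G_{ij}=\lambda B_{ij}+\lambda^2u_iv_j.
\end{equation}

A \defn{block} of \defn{side} $a$ is a list of $a$ linear forms in the row variables together with a list of $a$ linear forms in the column variables. Its \defn{entries} are the $a^2$ products of a form from the first list and a form from the second. The \defn{full block} consists of all the variables and has side $2n$. The \defn{small blocks} are the following.
\begin{itemize}[nosep]
\item For each orbit, the block of side $1$ with the forms $\bar x_{ij}$ and $\bar y_{ij}$.
\item For each $e\in\cC\setminus\{0\}$ and each of the $2^{|e|}$ assignments of bits to the support of $e$, two blocks of side $2^{h-|e|}$. One has the forms $x_i$ and $v_j$, and the other has the forms $u_i$ and $y_j$, where $i$ and $j$ range over the strings that extend the assignment.
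\end{itemize}

\begin{lemma}\label{lem:blocks}
Over $\Z[\lambda]$, the form $G_{ij}$ is a linear combination of at most $4^{k+1}$ entries of small blocks. Each of $L_{ij}$ and $L_{ij}+G_{ij}$ is a linear combination of at most $4^{k+1}$ entries of the full block.
\end{lemma}

\begin{proof}
We have $G_{ij}=-\bar x_{ij}\bar y_{ij}-\lambda\sum_{e\ne0}(x_{i^e}v_j+u_iy_{j^e})$, a sum of fewer than $2^{k+1}$ terms. On the support of $e$, the string $i^e$ agrees with $j$, and $i$ agrees with $j^e$. Hence every term is a multiple of an entry of a small block. Multiplying out $L_{ij}$ gives $(2^k+1)^2$ monomials, and the right-hand side of~\eqref{eq:identity} has three.
\end{proof}

\subsection{Choosing the code}\label{sec:code}

A larger code has fewer orbits, but it has more small blocks of the second kind. For a typical code, the balance is described by
\begin{equation}\label{eq:g}
g(s):=\max\Big\{1-s-\rho_1,\ \rho_2+\log\frac{1+2^{-s}}2\Big\},\qquad\rho_1:=\frac{k-2}h,\quad\rho_2:=\frac{k+2+\log h}h.
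\end{equation}

\begin{lemma}\label{lem:code}
Let $h,k$ be positive integers with $h2^k(3/4)^h\le1$. There is a linear code $\cC\subseteq\F_2^h$ of dimension $k$ such that, for all $0\le s\le1$, the sum of $a^{1+s}$ over the sides $a$ of all small blocks is at most $n^{1+s+g(s)}$.
\end{lemma}

\begin{proof}
The hypothesis implies $k\le h$. Let $A_w$ be the number of codewords of weight $w$. A uniformly random subspace of dimension $k$ contains a given nonzero vector with probability at most $2^{k-h}$. The expectation of $\sum_{w=1}^hA_w\big/\big(2^{k-h}\binom hw\big)$ is thus at most $h$, and so some code has $A_w\le h2^{k-h}\binom hw$ for every $w\ge1$. For this code and all $z\ge0$,
\[
p(z):=\sum_{e\in\cC\setminus\{0\}}z^{|e|}\le h2^k\Big(\frac{1+z}2\Big)^h.
\]
In particular, $p(1/2)\le1$.

A codeword $e$ fixes exactly $n^22^{-|e|}$ pairs, namely those that agree on its support. By Burnside's lemma, there are $2^{-k}n^2(1+p(1/2))\le2^{1-k}n^2$ orbits, and each contributes $1$ to the sum. The blocks of the second kind contribute
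\[
\sum_{e\in\cC\setminus\{0\}}2\cdot2^{|e|}\cdot2^{(h-|e|)(1+s)}=2n^{1+s}p(2^{-s})\le n^{1+s}\,h2^{k+1}\Big(\frac{1+2^{-s}}2\Big)^h.
\]
By~\eqref{eq:g}, each of the two contributions is at most $\frac12n^{1+s+g(s)}$.
\end{proof}

\subsection{The data structure for general parameters}\label{sec:ds}

Besides $h$ and $k$, there are two parameters. The identity is applied to a fraction $\varphi$ of the bits of the row and column indices. A term is stored once it has a correction at a fraction $f$ of the levels. Let $\Ent(f):=-f\log f-(1-f)\log(1-f)$.

\begin{theorem}\label{thm:param}
Fix $h,k$ as in Lemma~\ref{lem:code}, and fix $\eps,\varphi\in(0,1)$ and $f\in(0,1/2]$ with $\varphi/h\le\eps$. Let
\begin{align*}
e_{\mathrm{enc}}&:=1+\eps+\varphi(1+1/h),\\
e_{\mathrm{prod}}&:=\max_{0\le s\le1}\big\{1+s+\eps(1-s^2)+\varphi f\,g(s)\big\}+\frac\varphi h\big(\Ent(f)+2-2f\big),\\
e_{\mathrm{query}}&:=\max\Big\{\eps-\frac\varphi h\big(1-\Ent(f)-f\log3\big),\ \frac{\varphi(2k+3)}h\Big\}.
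\end{align*}
For every $\eta>0$ and all $D\le N^\eps$, we can preprocess $X$ and $Y$ in $O(N^{\max\{e_{\mathrm{enc}},e_{\mathrm{prod}}\}+\eta})$ time and then compute any entry of $XY$ in $O(N^{e_{\mathrm{query}}+\eta})$ time.
\end{theorem}

\begin{proof}
\emph{Setting up.} We may assume that $N$ is large. Use the code of Lemma~\ref{lem:code}, and let
\[
m:=\lfloor(\varphi/h)\log N\rfloor,\qquad b:=\lceil fm\rceil,\qquad N_1:=\lceil N/n^m\rceil,\qquad D_1:=\lceil N^\eps/2^m\rceil.
\]
Then $2^m=\Theta(N^{\varphi/h})$, $n^mN_1\le2N$, and $2^mD_1\le2N^\eps$. After padding, cut $X$ into submatrices $X_{I,c}$ of size $n^m\times2^m$, and $Y$ into submatrices $Y_{c,J}$ of size $2^m\times n^m$, where $I,J\in[N_1]$ and $c\in[D_1]$. The entries of $X_{I,c}$ correspond to the strings of $m$ row variables. A tensor product of $m$ linear forms in the row variables can therefore be evaluated at $X_{I,c}$, and likewise for column variables and $Y_{c,J}$.

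A position of $XY$ is given by $I$, $J$, and a pair $(i_\ell,j_\ell)$ for each level $\ell$. The entry at this position is $\sum_c\big(\bigotimes_\ell B_{i_\ell j_\ell}\big)(X_{I,c},Y_{c,J})$. By~\eqref{eq:identity}, it is the coefficient of $\lambda^m$ in
\begin{equation}\label{eq:entry}
\sum_{c=1}^{D_1}\Big(\bigotimes_{\ell=1}^m(L_{i_\ell j_\ell}+G_{i_\ell j_\ell})\Big)(X_{I,c},Y_{c,J})=\sum_{|T|\le b}\ \sum_{c=1}^{D_1}\Big(\bigotimes_{\ell=1}^mF_{T,\ell}\Big)(X_{I,c},Y_{c,J}),
\end{equation}
where the $F_{T,\ell}$ come from Lemma~\ref{lem:split} with $L_\ell=L_{i_\ell j_\ell}$ and $G_\ell=G_{i_\ell j_\ell}$. We compute with polynomials in $\lambda$ of degree at most $2m$, so each ring operation takes $\Ot(1)$ operations on integers.

\emph{Encodings.} The forms in the row variables that we use at one level are
\[
x_i,\qquad u_i,\qquad\bar x_{ij},\qquad\bar x_{ij}-x_i,\qquad\bar x_{ij}+\lambda u_i,
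\]
at most $4n^2$ in all. By Yates' algorithm, we evaluate every tensor product of $m$ of them at every $X_{I,c}$, and we store the values. We do the same for the corresponding forms in the column variables and every $Y_{c,J}$. This takes time
\[
\Ot\big(N_1D_1(4n^2)^m\big)=\Ot\big(N^{1+\eps}(2n)^m\big)=\Ot(N^{e_{\mathrm{enc}}}).
\]

\emph{Stored products.} A \defn{pattern} consists of a set $T$ of $b$ levels, a small block for each level in $T$, and the full block for every other level. Its \defn{side} $a$ is the product of the sides of its $m$ blocks. By tensoring one form from each block, we obtain $a$ row forms $\Phi$ and $a$ column forms $\Psi$. For every pattern we store the numbers
\begin{equation}\label{eq:stored}
\sum_{c=1}^{D_1}\Phi(X_{I,c})\,\Psi(Y_{c,J})\qquad\text{for all }\Phi,\Psi,I,J.
\end{equation}
They form a single integer matrix product of shape $aN_1\times D_1\times aN_1$, with rows indexed by $(\Phi,I)$ and columns by $(\Psi,J)$. We copy its two factors from the encodings. By Lemma~\ref{lem:mm}, the pattern then costs $\Ot\big(N^{\eta/2}\max_s(aN_1)^{1+s}D_1^{1-s^2}\big)$.

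For any fixed $s$, Lemma~\ref{lem:code} gives
\begin{align*}
\sum_{\text{patterns}}(aN_1)^{1+s}D_1^{1-s^2}
&\le\binom mb\,n^{(1+s+g(s))b}\,(2n)^{(1+s)(m-b)}\,N_1^{1+s}D_1^{1-s^2}\\
&\le\binom mb\,4^{m-b}\,n^{g(s)b}\,(n^mN_1)^{1+s}D_1^{1-s^2}\;=\;O(N^{e_{\mathrm{prod}}}).
\end{align*}
The last step uses $\binom mb=O(2^{\Ent(f)m})$, $n^b=\Theta(N^{\varphi f})$, and $D_1\le2N^\eps$, and its constant is uniform in $s$. The maximizing $s$ for a pattern depends only on its side. Sides are powers of two bounded by $(2n)^m$, so there are $O(m)$ of them. Applying the displayed bound once for each side shows that all the patterns together cost $\Ot(N^{e_{\mathrm{prod}}+\eta/2})$.

\emph{Query.} We evaluate the right-hand side of~\eqref{eq:entry} and return its coefficient of $\lambda^m$.

Suppose first that $|T|<b$. Each $L_{ij}$ is one product and each $G_{ij}$ is a sum of three. Hence $\bigotimes_\ell F_{T,\ell}$ is a combination of $3^{|T|}$ products of a row form and a column form, and the values of these forms are in the encodings. Summing over $c$ and over all such $T$, the number of products is
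\[
D_1\sum_{t<b}\binom mt3^t\le D_1\,2^{(\Ent(f)+f\log3)m}=O\big(N^\eps\,2^{-(1-\Ent(f)-f\log3)m}\big),
\]
where we used that $t<b$ implies $t\le fm$.

Now suppose that $|T|=b$. By Lemma~\ref{lem:blocks}, each $F_{T,\ell}$ is a combination of at most $4^{k+1}$ entries, taken from small blocks if $\ell\in T$ and from the full block otherwise. The coefficients do not depend on $c$. So the entire sum over $c$ is a combination of at most $4^{(k+1)m}$ stored numbers~\eqref{eq:stored}. Over all such $T$, we make at most $2^{(2k+3)m}$ lookups, each in $\Ot(1)$ time if the patterns are kept in a trie. The query time is thus $\Ot(N^{e_{\mathrm{query}}})$.

\emph{Word size.} The forms at one level have integer coefficients bounded by a constant. Every integer we compute is therefore a linear or bilinear form in the input whose coefficients have total absolute value $N^{O(1)}$.
\end{proof}

\subsection{Setting the parameters}\label{sec:numbers}

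Write $\psi:=\varphi f$. To make the numerical checks easy, we replace $g$ by a quadratic bound. Since $\ln\cosh z\le z^2/2$ and $(\ln2)/8<0.087$,
\[
\log\frac{1+2^{-s}}2=-\frac s2+\log\cosh\frac{s\ln2}2\le-\frac s2+0.087s^2.
\]
Suppose that $\eps>0.087\psi$. Maximizing over all real $s$, separately for the two branches of~\eqref{eq:g}, gives
\begin{equation}\label{eq:quad}
e_{\mathrm{prod}}\le\max\{E_1,E_2\}+\frac\varphi h\big(\Ent(f)+2-2f\big),
\end{equation}
where
\[
E_1:=1+\eps+\psi(1-\rho_1)+\frac{(1-\psi)^2}{4\eps},\qquad
E_2:=1+\eps+\psi\rho_2+\frac{(1-\psi/2)^2}{4(\eps-0.087\psi)}.
\]
In parts~(a) and~(c) we take $k=\lfloor\rho h\rfloor$ for a fixed rate $0<\rho<\log(4/3)=0.415\ldots$. The hypothesis of Lemma~\ref{lem:code} then holds for all large $h$. As $h$ grows, both $\rho_1$ and $\rho_2$ tend to $\rho$, and the last term of $e_{\mathrm{prod}}$ tends to $0$.

\begin{proof}[Proof of Theorem~\ref{thm:intro2}]
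\emph{Part (a).} Let $\eps=0.569$, $\varphi=0.43$, $f=0.189$, and $\rho=0.262$, so that $\psi=0.08127$. As $h\to\infty$, we have $e_{\mathrm{enc}}\to1.999$ and
\begin{align*}
E_1&\to1.569+0.05997\ldots+0.37085\ldots<1.9999,\\
E_2&\to1.569+0.02129\ldots+0.40947\ldots<1.9999.
\end{align*}
Also $\Ent(f)+f\log3=0.9989\ldots<1$, and $\varphi(2k+3)/h$ tends to $0.225\ldots<\eps$. So for a large fixed $h$, both preprocessing exponents are less than $2$, and $e_{\mathrm{query}}<\eps$. Theorem~\ref{thm:param} with a small $\eta$, followed by Lemma~\ref{lem:tile}, gives the claim.

\emph{Part (b).} Let $\eps=1/2$, $\varphi=0.49$, $f=0.09$, $h=200$, and $k=38$. Then $h2^k(3/4)^h<2^{8+38-83}<1$, as Lemma~\ref{lem:code} requires. We have $\psi=0.0441$, $\varphi/h=0.00245$, $\rho_1=0.18$, $\rho_2<0.24$, and $\Ent(f)<0.4365$. These values give $E_1<1.9931$ and $E_2<1.9925$, and the last term of~\eqref{eq:quad} is less than $0.0056$. Hence $e_{\mathrm{prod}}<1.9987$, while $e_{\mathrm{enc}}=1.99245$. Finally, $1-\Ent(f)-f\log3>0.42$, so
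\[
e_{\mathrm{query}}\le\max\{0.5-0.00245\cdot0.42,\ 0.194\}<0.49898.
\]
Theorem~\ref{thm:param} with $\eta=10^{-5}$ gives the claim.

\emph{Part (c).} Let $s_0:=1/(2\eps)<1$. The assumption $\eps<\eps^*$ says that $2^{s_0}>(1+\sqrt5)/2$, which is equivalent to $1+2^{-s_0}<2^{s_0}$. We can therefore choose $\rho$ with
\[
0<1-s_0<\rho<-\log\frac{1+2^{-s_0}}2<\log\frac43.
\]
Let $g_\infty$ be the function~\eqref{eq:g} with $\rho$ in place of $\rho_1$ and $\rho_2$. Then $g_\infty(s_0)<0$. Both of its branches have slope at most $1$ in absolute value, so $g_\infty(s)\le g_\infty(s_0)+|s-s_0|$. With $\omega_0:=1+\eps+1/(4\eps)$, we get, for all $0\le s\le1$,
\[
1+s+\eps(1-s^2)+\psi g_\infty(s)=\omega_0-\eps(s-s_0)^2+\psi g_\infty(s)\le\omega_0+\psi g_\infty(s_0)+\frac{\psi^2}{4\eps}.
\]
Take $f=0.09$, and fix $\varphi\le0.1$ so small that the right-hand side is less than $\omega_0$. Since $g$ tends to $g_\infty$ uniformly, we have $e_{\mathrm{prod}}<\omega_0$ for a large fixed $h$. For such $h$, also $e_{\mathrm{enc}}\le1.2+\eps<\omega_0$ and $e_{\mathrm{query}}<\eps$. Theorem~\ref{thm:param} completes the proof.
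\end{proof}

\section{Consequences}\label{sec:cons}

\subsection{Set Disjointness and lopsided triangles}

\begin{corollary}\label{cor:sets}
For every $q>0$ there is a $\gamma>0$ such that the following tasks can be performed deterministically.
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item Preprocess $N$ subsets of a universe of size at most $\sqrt N$ in $O(N^{2-\gamma})$ time, and then report the size of the intersection of any two of them in $O(N^q)$ time.
\item Given a tripartite graph with two parts of $N$ vertices, a third part of at most $\sqrt N$ vertices, and at most $N^{2-q}$ edges between the first two parts, count the triangles through each of these edges in $O(N^{2-\gamma})$ total time.
\end{enumerate}
\end{corollary}

\begin{proof}
For~(a), apply Theorem~\ref{thm:fast} to the incidence matrix and its transpose. For~(b), apply it, with $q/2$ in place of $q$, to the two biadjacency matrices at the third part, and make one query per edge.
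\end{proof}

\subsection{Hinted Online Matrix--Vector}

Consider the $v$-hinted Mv and Mv-hinted Mv problems of~\cite{BNS19} with parameter $0<\tau<1$. In both, the input of Phases~1 and~2 determines Boolean matrices of sizes $n\times n^\tau$ and $n^\tau\times n$, which can be written down in $O(n^{1+\tau})$ time. Phase~3 asks for one column of their Boolean product. Conjectures~5.2 and~5.7 of~\cite{BNS19} state that for no $\gamma>0$ can Phase~2 take $O(n^{\omega(1,\tau,1)-\gamma})$ time while Phase~3 takes $O(n^{1+\tau-\gamma})$ time. They were refuted for $\tau<0.1204$ in~\cite{AV26}, and the data structures of~\cite{ANV26} reach $\tau\le0.5012$. We follow the argument of~\cite{AV26}.

\begin{corollary}\label{cor:omv}
Conjectures~5.2 and~5.7 of~\cite{BNS19} fail for every $0<\tau\le0.569$. They also fail for every $1/2<\tau<\eps^*$ for which the bound~\eqref{eq:mm} on $\omega(1,\tau,1)$ is tight.
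\end{corollary}

\begin{proof}
In Phase~2 we preprocess the two matrices over $\Z$. In Phase~3 we make $n$ queries and test each answer against zero. For $\tau\le0.569$, Theorem~\ref{thm:intro2}(a) gives the times $O(n^{2-\gamma\tau})$ and $O(n^{1+\tau-\gamma\tau})$, and $\omega(1,\tau,1)\ge2$. The second statement follows in the same way from Theorem~\ref{thm:intro2}(c).
\end{proof}

For the tightness of~\eqref{eq:mm}, we refer to~\cite{Vas26}.

\section{Conclusion}\label{sec:concl}

\paragraph{Wider products.}
For arbitrarily small query exponents, the range of algebraic algorithms ends exactly at $D=\sqrt N$. For nontrivial data structures we know of no comparable limit, and there is no reason to expect that $0.569$ is optimal. The constant $\eps^*$ arises because our small blocks gain only when $2^s$ exceeds the golden ratio, whereas square products correspond to $s=1/2$. Can two $N\times N$ matrices be preprocessed in $O(N^{9/4-\gamma})$ time so that an entry of their product takes $O(N^{1-\gamma})$ time?

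\paragraph{Faster queries.}
The saving in Theorem~\ref{thm:fast} tends to zero with $q$. It would be interesting to know whether a fixed polynomial saving is compatible with $N^{o(1)}$ query time, even when $D$ is a very small power of $N$.

\end{document}
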